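# The exact detection boundary of the dimensionality hypothesis for many large covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far $q$ covariance matrices of size $p\times p$ must be from every $d$-dimensional linear space before $q$ independent samples can reveal it. If the space is given, a squared Frobenius distance of the order of an explicit noise level $\tau$ suffices. We prove that if the space is unknown and $d$ grows, the minimax threshold is $(\pi^2/4+o(1))\,\tau d/\log^2 d$. The constant is the same for Gaussian populations and for populations with only four moments. The sample sizes may differ, and no eigenvalue gap is assumed. The optimal test uses the complex roots of an unbiased estimator of the characteristic polynomial of the Gram matrix. We show that these roots reproduce analytic linear statistics of the population eigenvalues with bounded error.

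## 1. Introduction

Many structural hypotheses on covariance matrices $\Sigma_1,\dots,\Sigma_q$ are linear. They differ in how much of the structure is specified in advance:

- (I) a covariance matrix equals a given matrix or lies in a given subspace [7, 23];
- (II) several covariance matrices satisfy a given relation, such as equality [16];
- (III) the span of $\Sigma_1,\dots,\Sigma_q$ has a given dimension $d$ and is otherwise unknown.

Hypothesis (III) is the *dimensionality hypothesis* of Mei, Wang and Yao [18]. For fixed $d$, they test it with averaged principal minors of a sample Gram matrix. Their power bound depends on the total squared length of the components orthogonal to the span, and it does not involve $d$. This suggests that not knowing the span is free. Is it still free when the test must be valid for every family of dimension at most $d$? If not, what exactly does it cost?

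We answer this question including the constant. Take Gaussian populations with $\|\Sigma_i\|\le1$ and sample sizes $n_i$. As $d$ and the sample sizes grow, the smallest detectable squared distance from the hypothesis is asymptotic to
$$
\frac{\pi^2}{4}\,\frac{d}{\log^2 d}\,\Big(2\sum_{i=1}^q \frac{p^2}{n_i^2}\Big)^{1/2}.
$$
The last factor is the order that suffices when the span is known.

Rank hypotheses have been studied in fixed dimension [11] and under a lower bound on the nonzero spikes [8]. Tests against one weak spike are analysed in [19]. The closest works are those of Thépaut and Verzelen [21], on minimax rates for Schatten norms and singular values under i.i.d. noise, and Carpentier and Verzelen [10], on rates for testing the sparsity of a vector. Like them, we use polynomial approximation and moment matching [15, 6, 22]. Their results hold up to constants or logarithmic factors. We know of no exact separation constant for a hypothesis of growing rank.

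Several other ideas are borrowed. Multiplying two independent replicates to remove unknown noise appears in [12, 2], for signals of small rank. Characteristic polynomials are controlled through their second moment in [5], through their multi-affine structure in [17], and through Grassmann integrals in [1]. Chebyshev test functions, analysed by splitting a spectrum at its $d$th value, are used for support size in [13]. Complex analysis is used for related minimax problems in [20].

This paper makes three contributions.

1. We bound the relative variance of an unbiased Gram polynomial up to the exact noise level, for arbitrary signals and under four moments.
2. We show that the roots of this polynomial estimate linear spectral statistics with an error that does not grow with the rank.
3. We construct a test and a pair of least favourable priors whose constants agree.

Section 2 states the results, and Appendices A–E contain the proofs.

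## 2. Main Results

### 2.1. Basic settings and assumptions

Let $\mathcal H$ be the space of real symmetric $p\times p$ matrices with inner product $\operatorname{tr}(AB)$. We identify it with $\mathbb R^N$, where $N=p(p+1)/2$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

For each $i\le q$ we observe $n_i\ge2$ i.i.d. copies $x_{i1},\dots,x_{in_i}$ of a centred vector $x_i$ with covariance $\Sigma_i$. The $q$ samples are independent. Put $n=\min_i n_i$ and fix $\alpha\in(0,1)$.

**Assumption 1.** For a known $\kappa>0$, $\operatorname{Var}(x_i^TAx_i)\le\kappa\operatorname{tr}(A^2)$ for all $i$ and all $A\in\mathcal H$.

**Assumption 2.** The ratio $\max_i n_i/n$ is bounded, $d\to\infty$, and $d=o(\min\{q,\,p^2,\,n\sqrt q\})$.

The model of [18], with fourth moment $\nu_4$, satisfies Assumption 1 with $\kappa=\max(2,\nu_4-1)\max_i\|\Sigma_i\|^2$. When $n\asymp p$, the term $n\sqrt q$ in Assumption 2 is redundant.

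Let $\mathcal P_\kappa$ be the class of all $q$-tuples of populations satisfying Assumption 1. Let $\mathcal G_\kappa\subset\mathcal P_\kappa$ consist of the Gaussian ones with $\|\Sigma_i\|^2\le\kappa/2$. The noise level $\tau$ and the effective number of groups $q_*$ are defined by
$$
\sigma_i^2=\frac{\kappa}{n_i-1},\qquad \tau=\Big(N\sum_i\sigma_i^4\Big)^{1/2},\qquad q_*=\frac{\sum_i\sigma_i^4}{\max_i\sigma_i^4}.
$$

### 2.2. The population Gram polynomial

Let $M$ be the $q\times N$ matrix with rows $\Sigma_i$. Let $\lambda_1\ge\dots\ge\lambda_q$ be the eigenvalues of the Gram matrix $MM^T=(\operatorname{tr}\Sigma_i\Sigma_j)$. By the Eckart–Young theorem, the squared distance from the hypothesis is
$$
\Delta_d:=\min_{\dim\mathcal V\le d}\ \sum_{i=1}^q\operatorname{dist}(\Sigma_i,\mathcal V)^2=\sum_{j>d}\lambda_j .
$$
We test
$$
H_0:\ \Delta_d=0\qquad\text{versus}\qquad H_1:\ \Delta_d\ge\rho .
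$$
For a class $\mathcal P$, let $\mathcal R(\rho,\mathcal P)$ be the infimum over all tests of the sum of the two maximal error probabilities. The *detection boundary* is $\rho^*(\mathcal P)=\inf\{\rho:\mathcal R(\rho,\mathcal P)\le\alpha\}$.

We work with the polynomial
$$
D(z)=\det(I+zMM^T)=\sum_{k=0}^q\binom qk M_p^{(k)}(pz)^k .
$$
Here $M_p^{(0)}=1$, and $M_p^{(k)}$ are the averaged principal minors of [18].

### 2.3. The sample Gram polynomial and its roots

Choose two distinct indices $k_i\ne l_i$ in every sample and average over all such choices:
$$
\widehat D(z)=\operatorname*{ave}_{(k_i,l_i)_{i\le q}}\ \det\Big(I+z\big[(x_{ik_i}^Tx_{jl_j})^2\big]_{i,j\le q}\Big).
$$
When $D(z)\neq0$, put $G_1=(I+zMM^T)^{-1}$ and $G_2=(I+zM^TM)^{-1}$. With $\Theta=\operatorname{diag}(\sigma_i)$, define
$$
\tau(z)=\|\Theta G_1\Theta\|_F\,\|G_2\|_F+|z|\,\|\Theta G_1M\|_F^2 .
$$
Note that $\tau(0)=\tau$.

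**Lemma 2.1.** *Under Assumption 1, $\mathbb E\widehat D(z)=D(z)$ for all $z\in\mathbb C$. If $D(z)\ne0$ and $|z|\tau(z)<1$, then*
$$
\mathbb E\,\big|\widehat D(z)/D(z)\big|^2\le\{1-|z|\tau(z)\}^{-4}.
$$

The proof is in Appendix B.

Put $u_j=\lambda_j/\tau$, and define $\hat u_1,\dots,\hat u_q\in\mathbb C$ by $\widehat D(z/\tau)=\prod_j(1+z\hat u_j)$. In the Riemann sphere, let
$$
\mathcal E=\{|u|\le1\}\cup[0,\infty].
$$

**Theorem 2.2.** *Suppose that Assumption 1 holds.*

*(a) There is $B=B(\alpha)\ge1$ such that, with $h_k(u)=1-(1+u/B)^{-k}$ and with probability at least $1-\alpha/4$,*
$$
\Big|\sum_jh_k(\hat u_j)-\sum_jh_k(u_j)\Big|\le\frac{4^k}{100}\qquad\text{for all }k\ge1 .
$$

*(b) Let $\Omega$ be an open neighbourhood of $\mathcal E$, and let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $\mathcal E$. There are $c_1,C_1>0$, depending only on $(\alpha,\Omega,\chi)$, with the following property. If $\sum_ju_j/(1+u_j)\le c_1\min(q_*,N)$, then with probability at least $1-\alpha/4$,*
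$$
\Big|\sum_j(\chi f)(\hat u_j)-\sum_jf(u_j)\Big|\le C_1\sup_\Omega|f|
$$
*for all bounded analytic $f$ on $\Omega$. Here $\chi f$ is extended by zero outside $\Omega$.*

The proof is in Appendix C. The theorem needs no bias correction and no bound on $\lambda_1$.

### 2.4. The test and its power

Fix $\varepsilon\in(0,1/2)$. Lemma A.1 gives a rational function $\varphi$ that approximates $\operatorname{artanh}^2\sqrt u$ in the unit disc, and for which
$$
\Omega=\{u:\ \varphi(u)\ne\infty,\ |\operatorname{Im}\sqrt{\varphi(u)}|<\pi/4\}
$$
contains $\mathcal E$. Fix a cutoff $\chi$ for this $\Omega$. For $\beta>0$, define
$$
f_\beta(u)=1-\frac{\cos^2\sqrt{T^2\varphi(u)-\beta^2}}{\cosh^2\beta},\qquad T=(1-\varepsilon)\frac2\pi\log(ed).
$$
The test rejects $H_0$ if, for some $k\ge1$ or some $\beta>0$,
$$
\operatorname{Re}\sum_jh_k(\hat u_j)>d+\frac{4^k}{100}\qquad\text{or}\qquad
\operatorname{Re}\sum_j(\chi f_\beta)(\hat u_j)>d+5C_1(ed)^{1-\varepsilon}. \tag{2.1}
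$$
If some $\hat u_j$ equals $-B$, the decision is arbitrary.

**Theorem 2.3.** *There are $c,C>0$, depending only on $(\alpha,\varepsilon)$, such that the following holds under Assumption 1 whenever $1\le d\le c\min(q_*,N)$. The test (2.1) has level $\alpha/2$ on the whole of $H_0$. Its power is at least $1-\alpha/2$ if either*

*(i)* $\displaystyle \Delta_d\ge\tau\Big\{\frac{1+\varepsilon}{(1-\varepsilon)^3}\,\frac{\pi^2}{4}\,\frac{d}{\log^2(ed)}+C\Big\}$, *or*

*(ii)* $\Delta_d\ge2B\tau$ *and* $\lambda_d\ge2B\sqrt d\,\tau$.

The proof is in Appendix D. The statement is non-asymptotic and allows two observations per group.

### 2.5. The detection boundary

**Theorem 2.4.** *Suppose that Assumption 2 holds, and fix $\delta\in(0,1)$. Then $\mathcal R(\rho,\mathcal G_\kappa)\to1$ for*
$$
\rho=(1-\delta)\,\frac{\pi^2}{4}\,\frac{d}{\log^2d}\ \kappa\Big(N\sum_in_i^{-2}\Big)^{1/2}.
$$

The proof is in Appendix E. Together, the two bounds give the main result.

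**Theorem 2.5.** *Suppose that Assumption 2 holds and $n\to\infty$. For every $\alpha\in(0,1)$ and every class $\mathcal G_\kappa\subset\mathcal P\subset\mathcal P_\kappa$,*
$$
\rho^*(\mathcal P)=\Big(\frac{\pi^2}{4}+o(1)\Big)\frac{d}{\log^2d}\,\tau .
$$

*Proof.* We have $q_*\asymp q$ and $\tau\sim\kappa(N\sum_in_i^{-2})^{1/2}$. Apply Theorems 2.3(i) and 2.4, and let $\varepsilon,\delta\downarrow0$. ∎

**Remark 1.** The constant can be read from the limiting test function $f_0(u)=\sin^2(T\operatorname{artanh}\sqrt u)$. A null family contributes at most $d$ to $\sum_jf_0(u_j)$. Many tiny eigenvalues of total mass $\rho$ contribute about $T^2\rho/\tau$. Since $\operatorname{artanh}$ maps the unit disc onto a strip of half-width $\pi/4$, the estimation error is of order $e^{\pi T/2}$. It reaches $d$ at $T=(2/\pi)\log d$, and $T^2\rho/\tau=d$ then gives the boundary.

### 2.6. Comparison with the dimensionality test in [18]

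The theory in [18] takes $d$ fixed, $n_i\asymp p$, $q=o(p^2)$, and independent components with eight moments. Its statistic is normalised by an estimate of $M_p^{(d)}$, a quantity that degenerates near families of smaller dimension. It detects outlying groups whose orthogonal components have total squared length of order $\sqrt q\asymp\tau$.

The same order suffices for every $d$ if the span is known. Indeed, by (B.1) below, the squared distance $\Delta$ from a given subspace has an unbiased estimator with variance at most $4\tau\Delta+2\tau^2$. Theorem 2.3(ii) shows that our test also attains this order when the leading $d$ directions are strong. The factor $\pi^2d/(4\log^2d)$ is therefore caused by weak directions. In Appendix E, $d$ weak directions imitate small idiosyncratic perturbations of all $q$ groups.

The test in [18] has a data-driven normal calibration, whereas ours needs $\kappa$ and has conservative critical values. We also do not claim that $\widehat D$ can be computed in polynomial time.

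A cheaper version is available. Split each sample into two parts of size $\lfloor n_i/2\rfloor$, with sample covariance matrices $S_i'$ and $S_i''$, and replace $\widehat D(z)$ by $\det(I+z[\operatorname{tr}S_i'S_j''])$. This requires only the eigenvalues of one $q\times q$ matrix. Lemma 2.1 and Theorems 2.2 and 2.3 then hold with $\sigma_i^2=\kappa/\lfloor n_i/2\rfloor$ (see Appendix B), so this version is asymptotically within a factor $2$ of the boundary.

## Appendix A. Auxiliary Lemmas

**Lemma A.1.** *There are a rational function $\varphi$ and $s_0\in(0,1]$, depending only on $\varepsilon$, such that $\varphi(0)=0$, $\mathcal E\subset\Omega$, and $\varphi(u)\ge(1-\varepsilon)\min(u,s_0)$ for $u\ge0$. Moreover, $f_\beta(0)=0$, $\sup_\Omega|f_\beta|\le5(ed)^{1-\varepsilon}$, and*
$$
\frac{\min\{T^2\varphi(u),\beta^2\}}{1+\beta^2}\le f_\beta(u)\le1\qquad(u\ge0). \tag{A.1}
$$

*Proof.* The series $\operatorname{artanh}^2\sqrt u=u+\tfrac23u^2+\cdots$ has positive coefficients. Let $P_K$ be its Taylor polynomial of degree $K$. With $a=1-\varepsilon/2$, put
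$$
\varphi(u)=\frac{P_K(au)}{1+(au)^K}.
$$
As $K\to\infty$, this converges to $\operatorname{artanh}^2\sqrt{au}$ uniformly on $|u|\le1$. Since $|\operatorname{Im}\operatorname{artanh}x|<\pi/4$ for $|x|<1$, a large fixed $K$ puts the closed unit disc in $\Omega$. On $(0,\infty]$, the function $\varphi$ is finite and positive, and $\varphi'(0)=a>1-\varepsilon$. This gives $\mathcal E\subset\Omega$ and the existence of $s_0$.

Write $f_\beta=F(T^2\varphi)$, where $F(v)=1-\cos^2\sqrt{v-\beta^2}/\cosh^2\beta$ is entire and $F(0)=0$. The identity $(\operatorname{Im}\sqrt v)^2=(|v|-\operatorname{Re}v)/2$ gives
$$
|\operatorname{Im}\sqrt{v-\beta^2}|\le|\operatorname{Im}\sqrt v|+\beta .
$$
Hence $|f_\beta|\le1+4e^{\pi T/2}\le5(ed)^{1-\varepsilon}$ on $\Omega$.

For real $v$ we have $F\le1$, and $F\ge\tanh^2\beta$ when $v\ge\beta^2$. On $[0,\beta^2]$, $F$ is concave, because $\cosh^2\sqrt y$ has nonnegative Taylor coefficients. Thus $F(v)\ge\tanh^2\beta\,\min(v/\beta^2,1)$ for $v\geq 0$. Now (A.1) follows from $\tanh^2\beta\ge\beta^2/(1+\beta^2)$. ∎

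**Lemma A.2.** *Let $\theta=1-\varepsilon$, $Y=\pi/(4\sinh\varepsilon)$ and $\ell(x)=\theta\tanh^2(Y\sin x)$. For $L\ge1$, put $x_j=\pi j/(2L)$, $w_j=2/(L\sin x_j)^2$ for $1\le j<L$, and $w_L=L^{-2}$. Then $\sum_{j\text{ odd}}w_j=1\ge\sum_{j\text{ even}}w_j$, and for all $k\ge1$,*
$$
\Big|\sum_{j=1}^L(-1)^{j+1}w_j\,\ell(x_j)^k-\frac{\theta Y^2}{L^2}\mathbf 1_{\{k=1\}}\Big|\le C_\varepsilon\,\theta^ke^{-2\varepsilon L}.
$$

*Proof.* The Chebyshev nodes $\sin^2x_j$, $0\le j\le L$, have barycentric weights $(-1)^j$, halved at both ends [3]. Differentiating the interpolation formula at $0$ shows that
$$
\Lambda(F):=\sum_{j=1}^L(-1)^{j+1}w_j\{F(x_j)-F(0)\}-\frac{F''(0)}{2L^2}
$$
vanishes whenever $F$ is a polynomial of degree at most $L$ in $\sin^2x$. Taking $F=\sin^2Lx$ gives $\sum_{j\text{ odd}}w_j=1$. The even sum is no larger, because $w_j$ decreases.

It follows that $\Lambda(\cos2\nu x)$ is zero for $\nu\le L$, and has modulus at most $4+2\nu^2/L^2$ for all $\nu$.

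On the strip $|\operatorname{Im}x|\le\varepsilon$ we have $|\operatorname{Im}(Y\sin x)|\le\pi/4$, so $\ell$ is analytic there and $|\ell|\le\theta$. The function $\ell^k$ is even and $\pi$-periodic, and its coefficient of $\cos2\nu x$ is therefore at most $2\theta^ke^{-2\varepsilon\nu}$ in modulus. Sum over $\nu>L$, and use $\ell(0)=0$ and $(\ell^k)''(0)=2\theta Y^2\mathbf 1_{\{k=1\}}$. ∎

Let $V$ be a random traceless symmetric matrix with density proportional to $\exp(-N\|V\|_F^2/2)$ on the convex set $\{\|V\|_F\le1,\ \|V\|\le7/\sqrt p\}$. Its law is symmetric and invariant under orthogonal conjugation.

**Lemma A.3.** *Let $V_1,\dots,V_m$ be independent copies of $V$. Let $F$ be a function of them with Euclidean Lipschitz constant $\mathrm{Lip}(F)$ on their support. Then*
$$
\mathbb Ee^{F-\mathbb EF}\le e^{\mathrm{Lip}(F)^2/(2N)}. \tag{A.2}
$$
*For real $b_1,\dots,b_m$ and $t>0$,*
$$
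\mathbb P\Big(\Big\|\sum_lb_lV_l\Big\|>t\Big)\le2\cdot9^p\exp\Big(-\frac{Nt^2}{8\sum_lb_l^2}\Big). \tag{A.3}
$$
*Also, $\mathbb E(\operatorname{tr}V_1V_2)^2\le1/N$, and $\mathbb E\|V\|_F^2\to1$ as $p\to\infty$.*

*Proof.* The law $\mathcal N(0,I/N)$, conditioned on a convex set, satisfies the logarithmic Sobolev inequality with the Gaussian constant [4]. Herbst's argument gives (A.2). Applied to linear functions, (A.2) gives the variance bound. Combined with a $1/4$-net of the unit sphere, it gives (A.3).

Inequality (A.3) also holds for the unconditioned Gaussian matrix, for which $N\|V\|_F^2\sim\chi^2_{N-1}$. So the conditioning event has probability tending to $1/2$, and $\|V\|_F\to1$ in probability after conditioning. ∎

## Appendix B. Proof of Lemma 2.1

*Step 1: comparison with complex Gaussian noise.* For $a_i,b_i\in\mathbb C^N$,
$$
\det\big(I+z[a_i^Tb_j]\big)=\sum_{\mathcal I\subset[q]}z^{|\mathcal I|}\det[a_i^Tb_j]_{i,j\in\mathcal I}.
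$$
The term indexed by $\mathcal I$ is bilinear in $(a_i,b_i)$ for each $i\in\mathcal I$, and does not involve the other pairs. Hence the determinant equals $\Psi(a_1b_1^T,\dots,a_qb_q^T)$ for a function $\Psi$ that is affine in each argument.

Let $m_i,y_{ik}\in\mathbb R^N$ represent $\Sigma_i$ and $x_{ik}x_{ik}^T$. Then
$$
\widehat D(z)=\Psi(U_1,\dots,U_q),\qquad U_i=\frac1{n_i(n_i-1)}\sum_{k\ne l}y_{ik}y_{il}^T .
$$
The $U_i$ are independent with means $m_im_i^T$, which proves unbiasedness.

Assumption 1 says that $\operatorname{Cov}(y_{ik})\preceq\kappa I$. For a complex symmetric matrix $W$, the Hoeffding decomposition gives
$$
\operatorname{Var}\operatorname{tr}(WU_i)\le\frac{4\kappa}{n_i}|Wm_i|^2+\frac{2\kappa^2\|W\|_F^2}{n_i(n_i-1)}\le4\sigma_i^2|Wm_i|^2+2\sigma_i^4\|W\|_F^2 . \tag{B.1}
$$
Let $\zeta_i$ be a standard complex Gaussian vector. The matrix $U_i^\circ=(m_i+\sigma_i\zeta_i)(m_i+\sigma_i\zeta_i)^T$ also has mean $m_im_i^T$, and $\operatorname{Var}\operatorname{tr}(WU_i^\circ)$ equals the right side of (B.1). Replacing $U_i$ by $U_i^\circ$ one at a time, conditionally on the other arguments, yields
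$$
\mathbb E|\widehat D(z)|^2\le\mathbb E|\det(I+zXX^T)|^2,\qquad X=M+\Theta Z,
$$
where $Z$ has i.i.d. standard complex Gaussian entries.

*Step 2: reduction to a $2\times2$ Gaussian matrix.* Choose $w$ with $w^2=-z$, and put
$$
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
A(X)=\begin{pmatrix}I_q\otimes J&wX\otimes I_2\\-wX^T\otimes I_2&I_N\otimes J\end{pmatrix}.
$$
Taking a Schur complement gives $\operatorname{Pf}A(X)=\det(I+zXX^T)$. For $A=A(M)$, direct multiplication verifies
$$
A^{-1}=\begin{pmatrix}-G_1\otimes J&wG_1M\otimes I_2\\-wM^TG_1\otimes I_2&-G_2\otimes J\end{pmatrix}. \tag{B.2}
$$

We use two identities in a finite Grassmann algebra.

- For antisymmetric $A$, $\int\exp(\frac12\eta^TA\eta)\,d\eta=\operatorname{Pf}A$ [9, Appendix A].
- For even nilpotent elements $a,b$ and a standard complex Gaussian $\zeta$, $\mathbb Ee^{\zeta a+\bar\zeta b}=e^{ab}$. This follows by expanding the exponential.

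Write $\eta=(\psi_i^\mu,\omega_a^\mu)$, with $i\le q$, $a\le N$ and $\mu\in\{1,2\}$. Use primed variables for the conjugate determinant. The part of $\frac12\eta^TA(X)\eta$ containing $Z$ is $w\sum_{i,a,\mu}\sigma_iZ_{ia}\psi_i^\mu\omega_a^\mu$. Averaging over $Z$ therefore produces the factor
$$
\exp\Big(-|z|\sum_{\mu,\nu}P_{\mu\nu}Q_{\mu\nu}\Big),\qquad P_{\mu\nu}=\sum_i\sigma_i^2\psi_i^\mu\psi_i'^{\nu},\quad Q_{\mu\nu}=\sum_a\omega_a^\mu\omega_a'^{\nu}.
$$
Let $\Xi$ be a $2\times2$ standard complex Gaussian matrix, and let $t>0$. Set
$$
S=\operatorname{diag}(t^{1/2}\Theta,\ t^{-1/2}I_N)\otimes I_2,\qquad
\mathcal X=\operatorname{diag}(I_q\otimes\Xi,\ -I_N\otimes\bar\Xi),\qquad K=|z|^{1/2}S\mathcal XS .
$$
By the second identity, the factor above equals $\mathbb E\exp(\eta^TK\eta')$. The first identity then gives
$$
\mathbb E|\det(I+zXX^T)|^2=\mathbb E\operatorname{Pf}\begin{pmatrix}A&K\\-K^T&\bar A\end{pmatrix}.
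$$

*Step 3: the bound.* Put $H=SA^{-1}S$. The square of the last Pfaffian is
$$
|D(z)|^4\det(I+|z|\,\bar H\mathcal X^TH\mathcal X).
$$
By (B.2), and since $J$ is orthogonal,
$$
\|H\mathcal X\|_F^2=\|\bar H\mathcal X^T\|_F^2=\|\Xi\|_F^2\big\{t^2\|\Theta G_1\Theta\|_F^2+t^{-2}\|G_2\|_F^2+2|z|\|\Theta G_1M\|_F^2\big\}.
$$
For the best $t$, the braces equal $2\tau(z)$. Since $|\det(I+W_1W_2)|\le\exp(\|W_1\|_F\|W_2\|_F)$, we obtain
$$
\mathbb E|\widehat D(z)/D(z)|^2\le\mathbb E\exp\{|z|\tau(z)\|\Xi\|_F^2\}=\{1-|z|\tau(z)\}^{-4}. \qquad∎
$$

*The single split.* Here $U_i=a_ib_i^T$, where $a_i,b_i$ are independent with mean $m_i$ and covariance at most $\sigma_i^2I$. For every complex $W$,
$$
\operatorname{Var}\operatorname{tr}(WU_i)\le\sigma_i^2(|Wm_i|^2+|W^Tm_i|^2)+\sigma_i^4\|W\|_F^2,
$$
with equality for independent complex Gaussian noises. Step 1 therefore leads to $\det(I+zX_1X_2^T)$, where $X_1,X_2$ are independent copies of $X$. In Step 2, $X_\mu$ multiplies $\psi^\mu\omega^\mu$, so only the terms with $\mu=\nu$ survive. The argument is then unchanged, with the off-diagonal entries of $\Xi$ set to zero. Appendices C and D use the data only through Lemma 2.1.

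## Appendix C. Proof of Theorem 2.2

For $\zeta\notin[0,\infty)$, put $z=-1/(\tau\zeta)$ and
$$
R(\zeta)=\frac{\widehat D(z)}{D(z)}=\prod_{j=1}^q\frac{\zeta-\hat u_j}{\zeta-u_j}.
$$
This function is analytic in $\zeta$ and has mean $1$. Note that $\tau=\sqrt N\|\Theta^2\|_F$.

*(a)* If $\operatorname{Re}\zeta<0$, then $\operatorname{Re}z>0$, so $G_1$, $G_2$ and $|z|^{1/2}G_1M$ are contractions. The last of these has rank at most $N$. Hölder's inequality for Schatten norms bounds each of the two terms of $\tau(z)$ by $\tau$. Lemma 2.1 gives
$$
\mathbb E|R(\zeta)-1|^2\le(1-2/|\zeta|)^{-4}-1\qquad(|\zeta|>2).
$$
By the mean value inequality in the disc $|\zeta+B|\le3B/4$,
$$
\mathbb E\sup_{|\zeta+B|\le B/2}|R(\zeta)-1|^2=O(1/B).
$$
For large $B=B(\alpha)$, the following therefore holds with probability at least $1-\alpha/8$: on $|\zeta+B|\le B/2$, $R$ has no zeros and $|\log R|\le1/100$.

The coefficient of $w^k$ in $\log R(-B+Bw)$ is $k^{-1}\sum_j\{h_k(\hat u_j)-h_k(u_j)\}$. Cauchy's estimate bounds this coefficient by $2^k/100$. Since $k2^k\le4^k$, part (a) follows.

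*(b)* The support $K$ of $\nabla\chi$ is a compact subset of the connected open set $\mathbb C\setminus\mathcal E$. Choose a connected open set $W\supset K\cup\{-B\}$ whose closure is compact in $\mathbb C\setminus\mathcal E$. There is $\eta>0$ such that $|\zeta|\ge1+\eta$ and $|\zeta-u|\ge\eta(1+u)$ for all $\zeta\in W$ and $u\ge0$. Hence the quantities
$$
\|G_1-I\|_F^2=\|G_2-I\|_F^2=\sum_j\frac{u_j^2}{|\zeta-u_j|^2},\qquad |z|\,\|G_1M\|_F^2=\sum_j\frac{|\zeta|u_j}{|\zeta-u_j|^2}
$$
are at most $\gamma^2\min(q_*,N)$, where $\gamma^2=C_Wc_1$. Since $\|\Theta\|^2\sqrt{q_*}=\|\Theta^2\|_F$, it follows that
$$
\tau(z)\le\{(1+\gamma)^2+\gamma^2\}\,\tau .
$$
For small $c_1$, Lemma 2.1 thus bounds $\mathbb E|R|^2$ uniformly on $W$. By Markov's inequality and part (a), with probability at least $1-\alpha/4$,
$$
\int_W|R|^2\le C',\qquad|R(-B)|\ge1/2 . \tag{C.1}
$$

Consider a sequence of subharmonic functions on a connected open set that is locally uniformly bounded above. By [14, Theorem 4.1.9], it either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$. Applied to $\log|R|$, this shows that $\int_K|\log|R||$ is bounded over all analytic $R$ satisfying (C.1).

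The function $g=\chi f$ is smooth on the sphere. Its Laplacian is supported in $K$, where Cauchy's estimates bound it by $C''\sup_\Omega|f|$. Green's formula reads
$$
g(u)=g(\infty)+\frac1{2\pi}\int\log|\zeta-u|\,\nabla^2g(\zeta)\,d^2\zeta .
$$
Summing over the roots gives
$$
\sum_jg(\hat u_j)-\sum_jg(u_j)=\frac1{2\pi}\int_K\log|R|\ \nabla^2g\,d^2\zeta .
$$
Since $g(u_j)=f(u_j)$, part (b) follows. ∎

## Appendix D. Proof of Theorem 2.3

Take $c=c_1/(2B)$.

*Level.* Under $H_0$, at most $d$ of the $u_j$ are nonzero, so both parts of Theorem 2.2 apply. The functions $h_k$ and $f_\beta$ vanish at $0$ and are at most $1$ on $[0,\infty)$. Their population sums are therefore at most $d$. With the bound on $\sup_\Omega|f_\beta|$ from Lemma A.1, this gives level $\alpha/2$.

*Power.* Put $\Delta=\Delta_d/\tau$ and $s=u_{d+1}\in(0,\Delta]$. Then
$$
\sum_j\min(u_j/s,1)=d+\Delta/s .
$$
Each $h_k$ is increasing and concave with $h_k(0)=0$, so
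$$
\sum_jh_k(u_j)\ge h_k(s)(d+\Delta/s). \tag{D.1}
$$
On the event of Theorem 2.2(a), the test rejects as soon as $\sum_jh_k(u_j)>d+4^k/50$ for some $k$.

Under (ii), subadditivity of $h_2$ gives
$$
\sum_jh_2(u_j)\ge d\,h_2(u_d)+h_2(\Delta)\ge d-\tfrac14+\tfrac34>d+\tfrac{16}{50},
$$
so the test rejects.

Now assume (i). Let $d_0=d_0(\alpha,\varepsilon)$ be large, and take $C=3Bd_0$. If $d<d_0$, then (D.1) gives
$$
\sum_jh_1(u_j)-d\ge\frac{\Delta-Bd}{B+\Delta}\ge\frac12,
$$
and the test rejects. For $d\ge d_0$ there are three cases.

*Case 1: $s\ge d^{2/3}$.* Condition (ii) holds.

*Case 2: $s_0\le s<d^{2/3}$.* Take $k=\lfloor(\log d)/6\rfloor$, so that $4^k\le d^{1/4}$. By (D.1),
$$
\sum_jh_k(u_j)-d\ge\frac{\Delta\,h_k(s_0)-Bd\,(1+s_0/B)^{1-k}}{s}\ge\frac{\Delta}{2s}\ge\frac{d^{1/3}}{2\log^2(ed)}.
$$
The middle inequality holds because $(1+s_0/B)^{-k}$ decays as a power of $d$. The right side exceeds $4^k/50$.

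*Case 3: $s<s_0$.* If $\sum_jh_1(u_j)>d+1$, the test rejects. Otherwise $\sum_ju_j/(1+u_j)\le2Bd$, so Theorem 2.2(b) applies.

Take $\beta^2=(1-\varepsilon)T^2s$. Lemma A.1 gives $T^2\varphi(u)\ge\beta^2\min(u/s,1)$, and (i) gives $\beta^2\Delta/s\ge(1+\varepsilon)d$. By (A.1),
$$
\sum_jf_\beta(u_j)\ge\frac{\beta^2(d+\Delta/s)}{1+\beta^2}\ge d+\frac{\varepsilon d}{1+T^2}>d+10\,C_1(ed)^{1-\varepsilon}.
$$
On the event of Theorem 2.2(b), the second inequality in (2.1) therefore holds. ∎

## Appendix E. Proof of Theorem 2.4

Fix a small $\varepsilon>0$ and let $\theta=1-\varepsilon$. Constants may depend on $\varepsilon$ and on the bound for $\max_i n_i/n$. All statements hold sufficiently far along the sequence. Put
$$
\tau_0=2\Big(N\sum_in_i^{-2}\Big)^{1/2},\qquad a_i=\frac{n_i^{-1}}{(\sum_jn_j^{-2})^{1/2}},\qquad b=\frac{49\,\tau_0\max_ia_i^2}{p}.
$$
Then $\sum_ia_i^2=1$, $a_i\asymp q^{-1/2}$, and $b\le C/(n\sqrt q)\to0$.

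A *spike of strength $u\in[0,\theta]$* is the family
$$
A_i(u)=\sqrt{u\tau_0}\,a_ig_iV,\qquad i\le q.
$$
Here $V$ is as in Lemma A.3, and the $g_i$ are independent random signs. Thus $\|A_i(u)\|^2\le b$.

For a probability measure $\mu$ on $[0,\theta]$, let $\mathbb Q_\mu$ be the marginal law of Gaussian samples with $\Sigma_i=I+A_i(u)$ and $u\sim\mu$.

**Lemma E.1.** *For probability measures $\mu_0,\mu_1$ on $[0,\theta]$,*
$$
\mathrm{TV}(\mathbb Q_{\mu_0},\mathbb Q_{\mu_1})\le C\sup_{k\ge1}\theta^{-k}\Big|\int u^k\,d(\mu_0-\mu_1)\Big|.
$$

*Proof.* Let $\mathcal L_u=d\mathbb Q_{\delta_u}/d\mathbb Q_{\delta_0}$. Gaussian integration gives
$$
\mathbb E_0\mathcal L_u\mathcal L_{u'}=\mathbb E\prod_i\det\big(I-\sqrt{uu'}\,\tau_0a_i^2\xi_iVV'\big)^{-n_i/2},
$$
where $V'$ is an independent copy of $V$ and the $\xi_i$ are independent signs. This is an even analytic function of $\sqrt{uu'}$ in the disc of radius $1/b$, so it equals $\sum_kc_k(uu')^k$.

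Each $c_k$ is nonnegative, being the limit as $h\downarrow0$ of the squared norm of the divided difference of $u\mapsto\mathcal L_u$ at $0,h,\dots,kh$. Moreover,
$$
\Big\|\int\mathcal L_u\,d(\mu_0-\mu_1)\Big\|_2^2=\sum_kc_k\Big(\int u^k\,d(\mu_0-\mu_1)\Big)^2.
$$
It therefore suffices to prove $\sum_kc_k\theta^{2k}=\mathbb E_0\mathcal L_\theta^2\le C$.

Put $t_i=\theta\tau_0a_i^2$, so that $n_it_i/2=\theta\sqrt Na_i$. Then $\mathbb E_0\mathcal L_\theta^2=\mathbb Ee^{F_1+F_2}$, where
$$
F_1=\theta\sqrt N\Big(\sum_ia_i\xi_i\Big)\operatorname{tr}(VV'),\qquad
F_2=\sum_i\frac{n_i}2\sum_{k\ge2}\frac{(t_i\xi_i)^k}{k}\operatorname{tr}\{(VV')^k\}.
$$
Fix $r>1$ with $r\theta<1$. Applying (A.2) in $V$ gives
$$
\mathbb Ee^{rF_1}\le\mathbb E\exp\Big\{\tfrac12r^2\theta^2\Big(\sum_ia_i\xi_i\Big)^2\Big\}\le(1-r^2\theta^2)^{-1/2}.
$$

Each partial gradient of $k^{-1}\operatorname{tr}\{(VV')^k\}$ has Frobenius norm at most $(49/p)^{k-1}$. So, given $\xi$, the Lipschitz constant of $F_2$ is at most $Cb\sqrt{Nq}\le C\sqrt N$. By (A.2) and Hölder's inequality, it remains to bound $\mathbb E(F_2\mid\xi)$ from above.

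Odd powers have mean zero, so Jensen's inequality gives
$$
\mathbb E(F_2\mid\xi)\le\sum_in_i\log\mathbb E\det(I-t_iVV')^{-1/2}.
$$
Since $b^2\sum_in_i\le C$, the lemma follows from
$$
\mathbb E\det(I-t_iVV')^{-1/2}\le1+Cb^2. \tag{E.1}
$$

The left side of (E.1) is the squared $L^2$ norm of the likelihood ratio, with respect to $\mathcal N(0,I)$, of one observation $x$ from the mixture of $\mathcal N(0,I+\sqrt{t_i}V)$. By orthogonal invariance, this ratio depends only on $y=|x|^2/2$.

Put $\nu=p/2$. The Laguerre polynomials with generating function $(1-w)^{-\nu}e^{-wy/(1-w)}$ form an orthogonal basis for the Gamma$(\nu)$ law. Their squared norms are
$$
\prod_{j=1}^k\frac{\nu+j-1}{j}\ge\Big(\frac{\nu+k}{2k}\Big)^k .
$$
Their expectations $e_k$ under the mixture satisfy
$$
\sum_ke_kw^k=\mathbb E\det(I+w\sqrt{t_i}V)^{-1/2}.
$$
Because $\operatorname{tr}V=0$, we have $e_1=0$, and the right side has modulus at most $e^{\nu b|w|^2}$ when $b|w|^2\le1/4$. Cauchy's estimate on the circle $b|w|^2=k/\{4(\nu+k)\}$ gives
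$$
e_k^2\le\{4b(\nu+k)/k\}^ke^{k/2}.
$$
By Parseval's identity, the left side of (E.1) is at most $1+\sum_{k\ge2}(14b)^k$. This proves (E.1). ∎

We now prove the theorem.

*Step 1: the priors.* Use Lemma A.2 with $L=\lceil(1+\varepsilon)\log d/(2\varepsilon)\rceil$. Put $m=d^3$ and
$$
\rho_0=\frac{\theta^2Y^2d}{L^2}\sim\Big(\frac{\theta\varepsilon}{(1+\varepsilon)\sinh\varepsilon}\Big)^2\,\frac{\pi^2}{4}\,\frac d{\log^2d}. \tag{E.2}
$$
Define two probability measures on $[0,\theta]$:

- $\mu_0$ puts mass $\theta dw_j/m$ at $\ell(x_j)$ for odd $j$, and its remaining mass at $0$;
- $\mu_1$ puts mass $\theta dw_j/m$ at $\ell(x_j)$ for even $j$, and its remaining mass, written $m'/m$, at $u_*=\rho_0/m'$.

The atom at $u_*$ contributes $\rho_0u_*^{k-1}$ to $m\int u^kd\mu_1$. This equals $\rho_0$ for $k=1$ and is at most $C\theta^k/d$ for $k\ge2$. Lemma A.2 therefore gives
$$
m\Big|\int u^k\,d(\mu_0-\mu_1)\Big|\le C\theta^kd^{-\varepsilon}\qquad(k\ge1).
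$$
By Lemma E.1,
$$
\mathrm{TV}(\mathbb Q_{\mu_0},\mathbb Q_{\mu_1})\le Cd^{-\varepsilon}/m. \tag{E.3}
$$

For $0\le h\le m$, take $m$ independent spikes $(A_{il})_{i\le q}$, with signs $g_{il}$ and directions $V_l$. Their strengths $v_l$ have law $\mu_1$ for $l\le h$ and law $\mu_0$ for $l>h$. Set
$$
\Sigma_i=(1+\varepsilon)I+\sum_{l=1}^mA_{il}.
$$
Let $\mathbb P_h$ be the marginal law of the Gaussian samples, with all observations set to zero if some $\Sigma_i$ is not positive semidefinite. The null prior is $h=0$ and the alternative prior is $h=m$.

*Step 2: the two laws are indistinguishable.* For every $h$ we have $\sum_l\mathbb Ev_l\le\theta d+\rho_0\le d$. Chernoff's bound gives $\mathbb P(\sum_lv_l>3d)\le e^{-d}$. By (A.3), for every fixed $\mathcal J\subset[m]$,
$$
\mathbb P\Big(\max_i\Big\|\sum_{l\in\mathcal J}A_{il}\Big\|>\varepsilon\Big)\le e^{-d}+2q\,9^p\exp\Big(-\frac{c\,np\sqrt q}{d}\Big)=o(1/m). \tag{E.4}
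$$
For the last equality, Assumption 2 gives $d=o(n\sqrt q)$ and $d=o(p\,n^{1/2}q^{1/4})$. Thus $np\sqrt q/d$ is of larger order than both $p$ and $q^{1/4}$, while $m\le p^6$.

To compare $\mathbb P_{h-1}$ with $\mathbb P_h$, write
$$
\Sigma_i=(I+A_{ih})+\Big(\varepsilon I+\sum_{l\ne h}A_{il}\Big).
$$
The second summands are independent of the first and have the same law in both models. By (E.4), they are all positive semidefinite except with probability $o(1/m)$. When they are, the data arise from $\mathbb Q_{\mu_0}$ or $\mathbb Q_{\mu_1}$ by adding independent Gaussian vectors. This operation cannot increase total variation. Summing (E.3) over $h$ gives $\mathrm{TV}(\mathbb P_0,\mathbb P_m)\to0$.

*Step 3: the priors lie in the two hypotheses.* Under either prior, (E.4) gives $I\preceq\Sigma_i\preceq(1+2\varepsilon)I$ for all $i$, with probability tending to one.

Call a spike *large* if its strength was drawn from the atoms $\ell(x_j)$. The number of large spikes is binomial with mean at most $\theta d$, so it is at most $d-1$ with probability tending to one. We work on this event. Under the null prior, the identity and the large spikes then span a space of dimension at most $d$ containing every $\Sigma_i$.

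Under the alternative prior, condition on the strengths. Let $\mathcal J$ index the spikes that are not large, so that $|\mathcal J|u_*/\rho_0\to1$. Then
$$
M=M_0+(|\mathcal J|u_*\tau_0)^{1/2}\,W,\qquad\operatorname{rank}M_0\le d,
$$
where $W$ has rows $a_iy_i$, with $y_i=|\mathcal J|^{-1/2}\sum_{l\in\mathcal J}g_{il}V_l$. The $2d$ largest eigenvalues of $WW^T$ sum to at most $\sqrt{2d}\,\|WW^T\|_F$. Hence
$$
\Delta_d\ge|\mathcal J|u_*\tau_0\big(\|W\|_F^2-\sqrt{2d}\,\|WW^T\|_F\big).
$$

Given the $V_l$, the vectors $y_i$ are i.i.d., with $\mathbb E|y_i|^4\le3$ and $\mathbb E|y_i|^2=|\mathcal J|^{-1}\sum_{l\in\mathcal J}\|V_l\|_F^2$. Since $\sum_ia_i^4\le C/q$, Lemma A.3 shows that $\|W\|_F^2\to1$ in probability. It also gives
$$
\mathbb E\|WW^T\|_F^2\le3\sum_ia_i^4+\frac1{|\mathcal J|}+\frac1N=o(1/d).
$$
Therefore $\Delta_d\ge(1-o_P(1))\rho_0\tau_0$.

*Step 4: conclusion.* Multiply all covariance matrices by $\sqrt{\kappa/2}/(1+2\varepsilon)$. With probability tending to one, both priors now lie in $\mathcal G_\kappa$, and the first satisfies $H_0$. If $\varepsilon$ is small enough in terms of $\delta$, then (E.2) shows that the second satisfies $\Delta_d\ge\rho$ with probability tending to one. Consequently,
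$$
\mathcal R(\rho,\mathcal G_\kappa)\ge1-\mathrm{TV}(\mathbb P_0,\mathbb P_m)-o(1)\to1. \qquad∎
$$
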